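\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE\bf How coarse can the information be\\ in a long one-dimensional guided formation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With highway platoons in mind, the paper determines how finely the $n$ gaps of a one-dimensional formation must be measured for a guidance system to hold it together. The agents are sampled kinematic points that start in formation, drift by at most $1$ per period and can be corrected by at most $U$ per period. The guidance system is deterministic and sees all readings. It is shown that for $U\ge100$, with $q\ge2$ levels per gap reading, the least worst-case spacing error is $1+\ln n/(q\ln U)$ up to absolute constant factors. An error independent of $n$ thus costs $\log_2\ln n+O(1)$ bits per reading, and a single bit, ``inside or outside a tolerance window'', gives a logarithmic error. The customary bit, ``too close or too far'', is exponentially worse. For every $U>1$ it forces an error that grows at least as a power of $n$, and the optimal exponent is asymptotic to $2/(U\ln U)$ for large $U$.
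\end{abstract}

\section{Introduction}

A roadside system that guides a platoon has to work with simple sensors and short messages, and it has to keep working when the platoon is long. De Persis, Liu and Cao \cite{DLC} asked how little information such a system needs. They showed that kinematic agents on a line converge to a set of equilibria containing the desired shape when each agent is told, for each neighbor, on which side it lies and whether it is too close or too far. The number of bits per agent is then independent of the length of the formation. Their analysis, however, allows infinitely fast switching, uses gains that grow linearly with the length, and has no disturbances. Binary and ternary laws have since been developed for dynamic agents on general graphs \cite{JD}, for rigid formations in higher dimensions \cite{SGAC}, and for self-triggered communication \cite{DF}. These works analyze particular laws, while data-rate theorems \cite{NFZE} concern a plant of fixed size. Neither kind of result says how much information is needed as the formation grows.

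The growth of spacing errors with the length is the subject of string stability. The impossibility results \cite{SPH,MB,FS} restrict the controller, by requiring it to be linear or homogeneous and to communicate over a limited range. The work closest to ours is on gradient clock synchronization, where drifting clocks play the part of the agents. Fan and Lynch \cite{FL} discovered that the offset between neighbors must grow with the size of the network. Lenzen, Locher and Wattenhofer \cite{LLW} proved that the optimal growth is logarithmic; see also \cite{KO,L}. In that theory each offset is known up to a bounded, adversarial error. The quantized implementation in \cite{PALS} accordingly covers the whole range of offsets with thresholds, and spends logarithmically many levels to obtain a logarithmic bound. A coarse quantizer is a different kind of sensor. It makes exact comparisons at its thresholds and says almost nothing away from them, so neither the lower nor the upper bounds carry over directly.

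We return to the question of \cite{DLC} with a fixed sampling period, a drift bound $1$ and an input bound $U$, for formations that start in the desired shape. The controller is deterministic and otherwise unrestricted. There are two main results.
\begin{itemize}
\item For $U\ge100$ and every $q\ge2$, the optimal spacing error with $q$-level readings of the $n$ gaps is of order $1+\ln n/(q\ln U)$ (Theorem \ref{th:q}). The lower bound allows adaptive quantizers. The upper bound uses one fixed quantizer, which for $q=2$ tests whether the error lies in a window.
\item If each gap is compared with one fixed threshold, the error is at least a constant times $n^{\alpha}$, with $\alpha>0$, for every $U>1$. The optimal exponent is $(2+o(1))/(U\ln U)$ as $U\to\infty$ (Theorem \ref{th:sign}).
\end{itemize}
So no fixed number of bits serves all lengths, and the choice of a single bit decides between a power law and a logarithm.

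From \cite{FL,LLW,KO} we borrow the nested intervals in the lower bounds and the rule that coordinates widely spaced agents. The new ingredients concern the quantizer. The power law comes from the invariance of sign readings under increasing deformations of the road. The optimal $q$-level scheme turns a group of agents into a measuring rod, by pressing each of its gaps against one of two thresholds.

Section \ref{se:form} sets up the problem. Section \ref{se:an} proves the lower bounds and then constructs the schemes that match them. Section \ref{se:con} lists what remains open.

\section{Problem formulation}\label{se:form}

The agents are labeled $0,\dots,n$ along a line. Each has a nominal position that advances at the cruise speed, and the nominal positions are at the desired distances from one another. Let $x_i$ be the deviation of agent $i$ from its nominal position. The spacing errors are
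\[
z_i=x_i-x_{i-1},\qquad i=1,\dots,n .
\]
Taking the sampling period as the unit of time and the largest drift per period as the unit of length, we have
\begin{equation}\label{sys}
x_i(t+1)=x_i(t)+u_i(t)+w_i(t),\quad x_i(0)=0,\quad |u_i(t)|\le U,\quad |w_i(t)|\le1 .
\end{equation}
Here $U>1$, and the drift $w$ is unknown and otherwise arbitrary.

At time $t$ the guidance system receives the \emph{readings} $Q_{i,t}(z_i(t))$, $i=1,\dots,n$, where each $Q_{i,t}$ is a map on $\R$ with at most $q$ values. A \emph{$q$-level scheme} is a deterministic rule that chooses the maps $Q_{i,t}$ from all readings before time $t$, and the inputs $u(t)$ from all readings up to time $t$. Zooming quantizers \cite{BL} are therefore included. A \emph{sign scheme} is one with
\[
Q_{i,t}(z)=\sgn(z-\theta_i)
\]
for constants $\theta_i$, where $\sgn 0=1$. The \emph{error} of a scheme is the supremum of $|z_i(t)|$ over $i$, $t$ and $w$. Let $E_q(n)$ and $E_{\rm sgn}(n)$ be the infima of the error over $q$-level schemes and over sign schemes.

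With exact readings and $U\ge2$, the law $u_i=x_0-x_i$ has error $2$ for every $n$. Any growth with $n$ is then due to quantization. No scheme has error below $2$, since $z_1(1)$ ranges over an interval of length $4$.

We write $[y]_0^H=\min\{\max\{y,0\},H\}$, and $\sat_S$ for the projection onto $[-S,S]$. We also put
\[
v_i(t)=\sum_{s<t}u_i(s),\qquad W_i(t)=\sum_{s<t}w_i(s).
\]
Thus $x_i=v_i+W_i$, and the guidance system knows $v$.

\section{Spacing error analysis}\label{se:an}

A trajectory of (\ref{sys}) under a given scheme is called an \emph{execution}. Both lower bounds use the following fact, which follows by induction on $t$.

\medskip\noindent
(P) \emph{Let $x$ be an execution with inputs $u$ and quantizers $Q_{i,t}$. Suppose that $x'(0)=0$, $|x_i'(t+1)-x_i'(t)-u_i(t)|\le1$ and $Q_{i,t}(z_i'(t))=Q_{i,t}(z_i(t))$ for all $i$ and all times considered. Then $x'$ is also an execution.}

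\subsection{A limit for all quantizers}

\begin{proposition}\label{pr:q}
For $U>1$, $q\ge2$ and $K=\lceil16U\rceil$,
\[
E_q(n)\ge\max\Big\{2,\ \frac{\ln n}{16q\ln K}\Big\}.
\]
\end{proposition}

We first show that a slope $\delta=1/(4q)$ can always be concealed.

\begin{lemma}\label{le:hide}
Let an execution on $[0,t_0]$ and an integer $T\ge1$ be given. There is a continuation $x$ up to time $t_0+T$ with the following property. For every interval of agents $[e,e+L]$ with $\delta L\le T/2$, some continuation $x'$ satisfies
\[
x'_{e+L}-x'_e\ge x_{e+L}-x_e+\delta L\qquad\text{at time }t_0+T .
\]
\end{lemma}

\begin{proof}
Suppose $x$ is defined up to time $t-1\ge t_0$. Then $u(t-1)$ and the maps $Q_{i,t}$ are determined. Put $w_0(t-1)=0$, and choose the other drifts in the order $i=1,\dots,n$. Among the $q+1$ candidates $0,\delta,\dots,q\delta$ for $w_i(t-1)$, two give the same reading of $z_i(t)$. Take the smaller one, and let $g_i(t)\in[\delta,1/4]$ be their difference. Then $w_i(t-1)\in[0,1/4]$, and $z_i(t)+g_i(t)$ has the same reading as $z_i(t)$. This defines $x$.

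Now fix the interval and let
\[
h_i(t)=\frac{t-t_0}{T}\,\delta\,[i-e]_0^L .
\]
Put $\tilde h(t)=0$ for $t\le t_0$. For $t>t_0$ put $\tilde h_0=0$ and
\[
\tilde h_i=\begin{cases}\tilde h_{i-1}+g_i&\text{if }\tilde h_{i-1}<h_i,\\ \tilde h_{i-1}&\text{otherwise.}\end{cases}
\]
Since $0\le h_i-h_{i-1}\le\delta\le g_i\le 1/4$, induction on $i$ gives $h_i\le\tilde h_i\le h_i+1/4$. Also $\tilde h_e=0$.

The trajectory $x'=x+\tilde h$ has the same readings as $x$. In one period $h_i$ increases by an amount in $[0,1/2]$, so $x'$ requires drifts in $[-1/4,1]$. By (P) it is an execution. Finally, $\tilde h_{e+L}(t_0+T)\ge\delta L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:q}]
Let $E\ge2$ be the error of a scheme. The claim is clear for $n<2q$. Otherwise let $k$ be the largest integer with $2qK^k\le n$, and put $L_j=2qK^{k-j}$. We show for $j=0,\dots,k$ that some execution reaches a state with
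\[
x_{e+L_j}-x_e\ge j\delta L_j/2\qquad\text{for some }e .
\]
For $j=0$ the initial state will do. Given such a state for $j<k$, apply Lemma \ref{le:hide} with the integer $T=2\delta L_{j+1}$. Along the continuation $x$, the difference falls by at most
\[
2(U+1)T\le 8U\delta L_j/K\le\delta L_j/2 .
\]
At the final time, one of the $K$ consecutive subintervals of length $L_{j+1}$ therefore carries a difference of at least $(j-1)\delta L_{j+1}/2$. The lemma adds $\delta L_{j+1}$ to it, which completes the induction.

The case $j=k$ gives $E\ge k/(8q)$. Since $\log_Kn<k+1+\log_K(2q)\le k+2q$, we obtain $(\log_Kn)/(8q)\le E+1/4\le2E$.
\end{proof}

\subsection{A stronger limit for the sign quantizer}

Under sign readings the slope that can be concealed is proportional to the slope already present, so the gains at successive scales multiply. Fix $\eta\in(0,1)$ and let
\[
r=\frac{1-\eta}{U},\qquad \lambda=\frac{1+r}{1-r},\qquad G=1+(1-\eta)(\lambda-1),\qquad K=\Big\lceil\frac{4U\lambda}{\eta^2}\Big\rceil .
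\]
Note that $1<G<\lambda<K$.

\begin{proposition}\label{pr:sign}
Let $U>1$ and $\alpha=\ln G/\ln K$. There is $c=c(U,\eta)>0$ such that $E_{\rm sgn}(n)\ge c\,n^{\alpha}$ for all $n\ge1$.
\end{proposition}

In the coordinates $y_i=x_i-(\theta_1+\dots+\theta_i)$ the readings are $\sgn(y_i-y_{i-1})$. The next lemma uses their invariance under increasing maps.

\begin{lemma}\label{le:scale}
Continue an execution of a sign scheme from time $t_0$ for $T\ge1$ periods with the drift $w=-ru$. Suppose that $|y_i-y_j|\ge H\ge0$ at time $t_0+T$, and that $(\lambda-1)H\le\eta T$. Then some continuation has $|y_i'-y_j'|\ge\lambda H$ at that time.
\end{lemma}

\begin{proof}
The drift is admissible because $rU<1$. Let $y^*$ be the smaller of $y_i(t_0+T)$ and $y_j(t_0+T)$. For $t_0\le t\le t_0+T$ and every agent $l$, define
\[
\varphi_t(\xi)=\xi+\frac{t-t_0}{T}(\lambda-1)[\xi-y^*]_0^H,\qquad y_l'(t)=\varphi_t(y_l(t)).
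\]
The map $\varphi_{t_0}$ is the identity, and all difference quotients of $\varphi_t$ lie in $[1,\lambda]$. Hence $y'$ has the same readings as $y$. Since $y_l(t+1)-y_l(t)=(1-r)u_l(t)$,
\[
y_l'(t+1)-y_l'(t)=\chi(1-r)u_l(t)+(\varphi_{t+1}-\varphi_t)(y_l(t+1))
\]
for some $\chi\in[1,\lambda]$. As $\chi(1-r)\in[1-r,1+r]$, the first term is within $rU=1-\eta$ of $u_l(t)$. The second has modulus at most $(\lambda-1)H/T\le\eta$. By (P), $y'$ is an execution. The map $\varphi_{t_0+T}$ increases $|y_i-y_j|$ by $(\lambda-1)H$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sign}]
Consider a sign scheme with finite error $E$. If $|\theta_i|>E$, reading $i$ is the same constant in all executions, so we may move that threshold to $0$ and let the controller use the constant. Thus we assume $|\theta_i|\le E$ for all $i$.

Let $K^k\le n<K^{k+1}$. Since $E\ge2$, bounded values of $k$ are covered by decreasing $c$. We may therefore assume $k\ge1$ and $(\lambda-1)G^{k-1}\ge16\eta$. We show for $j=0,\dots,k$ that some execution reaches a state with
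\begin{equation}\label{rise}
|y_{e+L}-y_e|\ge R_j:=K^{k-j}G^j/16\qquad\text{for }L=K^{k-j}\text{ and some }e .
\end{equation}
Lemma \ref{le:hide} with $q=2$, $t_0=0$ and $T=L=K^k$ gives two executions whose final values of $y_L-y_0$ differ by at least $L/8$. One of them satisfies (\ref{rise}) for $j=0$.

Suppose (\ref{rise}) holds for some $j<k$. Since $R_j/K\ge G^{k-1}/16$,
\[
T:=\Big\lceil\frac{(\lambda-1)R_j}{\eta K}\Big\rceil\le\frac{2(\lambda-1)R_j}{\eta K}.
\]
Continue for $T$ periods with $w=-ru$. Each agent moves by at most $UT$, so the left side of (\ref{rise}) remains at least
\[
R_j-2UT\ge R_j-\eta(\lambda-1)R_j/\lambda=GR_j/\lambda .
\]
One of the $K$ equal subintervals then carries a difference of modulus at least $H=GR_j/(\lambda K)$. As $H\le R_j/K$, Lemma \ref{le:scale} applies and raises this bound to $\lambda H=R_{j+1}$.

For $j=k$ we get $|z_i-\theta_i|\ge G^k/16$ for some $i$. Hence $E\ge G^k/32\ge n^\alpha/(32G)$.
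\end{proof}

\subsection{Coordination of the anchors}

Both of our schemes cut the formation into $N\le n$ blocks of equal length. Consecutive blocks share an end agent, and the end agents are called \emph{anchors}. If necessary we fill up the last block with fictitious agents that have the same drift as agent $n$. Their spacing errors are $v_i-v_{i-1}$, so the guidance system can compute their readings.

The agents inside a block serve to measure its length, and the anchors are steered from these measurements. The steering rule and the envelope argument below come from clock synchronization \cite{LLW,KO}. We give the proof because we need two modifications. The measurement error may be proportional to the measured quantity. Also, a contraction is obtained at every level, rather than at every second level as in \cite{PALS,L}; this is needed for the constant in Theorem \ref{th:sign}.

\begin{lemma}\label{le:anchor}
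Let $\mu\ge2\nu>0$, $a\ge0$ and $0\le b<1$. Define $\kappa_0=0$ and
\[
(1-b)\kappa_{k+1}=(1+b)\kappa_k+2a+5\mu .
\]
Consider the system
\[
X_j(t+1)=X_j(t)\pm\mu+\omega_j(t),\quad X_j(0)=0,\quad|\omega_j(t)|\le\nu,\quad j=0,\dots,N,
\]
and put $Z_j=X_j-X_{j-1}$. There is a rule that chooses the sign at node $j$ from current estimates $\hat Z$ of the adjacent differences and has the following property. If
\[
|\hat Z_j-Z_j|\le a+b|Z_j|
\]
for all $j$ at all times before $t$, then for all $j$ and all $k\ge0$,
\[
|Z_j(t)|\le\kappa_k+2\kappa_1N(\nu/\mu)^k+8\nu .
\]
\end{lemma}

\begin{proof}
\emph{The rule.} Let $A_j^\pm$ be the maximum of $\pm(X_l-X_j)$ over the neighbors $l$ of $j$, and let $\hat A_j^\pm$ be the same quantities computed from the estimates. Put
\[
\underline\kappa_k=(1-b)(\kappa_k-2\mu)-a,\qquad\overline\kappa_k=(1+b)(\kappa_k+2\mu)+a .
\]
Node $j$ uses the sign $+$ if $\hat A_j^+\ge\underline\kappa_k$ and $\hat A_j^-\le\overline\kappa_k$ for some odd $k$. Otherwise it uses $-$.

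The maps $\xi\mapsto\xi\pm(a+b|\xi|)$ are increasing. So a difference that is at most $\kappa_k+2\mu$ has an estimate at most $\overline\kappa_k$. For $k\ge1$, a difference that is at least $\kappa_k-2\mu$ has an estimate at least $\underline\kappa_k$. Moreover $\underline\kappa_{k+1}=\overline\kappa_k+\mu$. It follows that:
\begin{itemize}
\item[(i)] if $k$ is odd, $A_j^+\ge\kappa_k-2\mu$ and $A_j^-\le\kappa_k+2\mu$, then the sign is $+$;
\item[(ii)] if $k$ is even, $A_j^-\ge\kappa_k-2\mu$ and $A_j^+\le\kappa_k+2\mu$, then the sign is $-$.
\end{itemize}
For (ii), note that an odd $k'>k$ fails the test because $\hat A_j^+\le\overline\kappa_k<\underline\kappa_{k'}$. An odd $k'<k$ fails because $\hat A_j^-\ge\underline\kappa_k>\overline\kappa_{k'}$.

\emph{Envelopes.} Define
\[
\overline X_i^k=\max_j\big(X_j-\kappa_k|i-j|\big),\qquad\underline X_i^k=\min_j\big(X_j+\kappa_k|i-j|\big).
\]
We claim that for $s<t$,
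\begin{align}
\overline X_i^k(s+1)&\le\max\{X_i(s+1),\ \overline X_i^k(s)-\mu+\nu\}&&(k\text{ even}),\label{up}\\
\underline X_i^k(s+1)&\ge\min\{X_i(s+1),\ \underline X_i^k(s)+\mu-\nu\}&&(k\text{ odd}).\label{low}
\end{align}
Consider a term $j\ne i$ of the maximum at time $s$. If it is more than $2\mu$ below the maximum, it obeys (\ref{up}), since it rises by at most $\mu+\nu$. Otherwise every neighbor $l$ of $j$ satisfies
\[
X_l-X_j\le\kappa_k(|l-i|-|j-i|)+2\mu .
\]
This gives $A_j^+\le\kappa_k+2\mu$, and the neighbor on the side of $i$ gives $A_j^-\ge\kappa_k-2\mu$. By (ii) the term falls by at least $\mu-\nu$. This proves (\ref{up}), and (\ref{low}) follows from (i) in the same way.

\emph{Contraction.} Let $P_k\ge0$ be the maximum of $X_j-X_i-\kappa_k|i-j|$ over all $i,j$ and all times up to $t$. We show that
\begin{equation}\label{contr}
P_k\le(\nu/\mu)P_{k-1}+2\nu,\qquad k\ge1 .
\end{equation}
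Let $k$ be even and $T=\lceil P_{k-1}/(2\mu)\rceil$. Take $t_1\le t$ and $t_0=\max\{0,t_1-T\}$. Then
\begin{equation}\label{catch}
X_i(t_1)\ge\overline X_i^k(t_0)-(\mu+\nu)(t_1-t_0).
\end{equation}
For $t_0=0$ this is just the speed bound. Otherwise $t_1-t_0=T$, and iterating (\ref{low}) gives, for every $j$,
\[
\underline X_j^{k-1}(t_1)\ge\min\big\{X_j(t_0)-(\mu+\nu)T,\ \underline X_j^{k-1}(t_0)+(\mu-\nu)T\big\}.
\]
The minimum equals its first entry, because $\underline X_j^{k-1}(t_0)\ge X_j(t_0)-2\mu T$. Since $X_i(t_1)+\kappa_k|i-j|\ge\underline X_j^{k-1}(t_1)$, we get (\ref{catch}).

By iterating (\ref{up}), $\overline X_i^k(t_1)$ is at most the largest of the numbers
\[
\overline X_i^k(t_0)-(\mu-\nu)(t_1-t_0)\quad\text{and}\quad X_i(s)-(\mu-\nu)(t_1-s),\quad t_0<s\le t_1 .
\]
By (\ref{catch}) and the speed bound, each is at most $X_i(t_1)+2\nu T$. Hence $P_k\le2\nu T$, which gives (\ref{contr}). For odd $k$, apply the same argument to $-X$, for which (\ref{up}) and (\ref{low}) exchange roles.

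Finally, $P_0\le P_1+\kappa_1N\le P_0/2+2\nu+\kappa_1N$, so $P_0\le2\kappa_1N+4\nu$. By (\ref{contr}), $P_k\le(\nu/\mu)^kP_0+4\nu$. The lemma follows from $|Z_j(t)|\le\kappa_k+P_k$.
\end{proof}

\subsection{Locking based design}

We can now state the first main result.

\begin{theorem}\label{th:q}
There is an absolute constant $C$ such that for all $U\ge100$, $n\ge1$ and $q\ge2$,
\[
\frac1{33}\Big(1+\frac{\ln n}{q\ln U}\Big)\le E_q(n)\le C\Big(1+\frac{\ln n}{q\ln U}\Big).
\]
The upper bound is achieved with the same quantizer for all gaps and all times. It is nondecreasing if $q\ge3$, and it has the form $\sgn(|z|-B)$ if $q=2$.
\end{theorem}

The parameters of the scheme are
\begin{gather*}
\sigma=\lfloor U/10\rfloor,\qquad k=\lceil\log_\sigma n\rceil,\qquad\ell=6k+12,\\
p=\max\{1,\lfloor(q-1)/2\rfloor\},\qquad\gamma=\frac{44}{p+1}\le\frac{88}q,\qquad T=\lceil\ell\gamma\rceil+2,\qquad B=11T .
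\end{gather*}
For $q\ge3$ the quantizer has the $2p$ thresholds $\pm B-22+j\gamma$, $j=1,\dots,p$. For $q=2$ it is $\sgn(|z|-B)$.

Suppose a spacing error has the form $z=\theta+r$, with a known target $\theta\in\{-B,B\}$ and $|r|<2B$. The points $-22+j\gamma$, $j=1,\dots,p$, cut $\R$ into $p+1$ closed cells, and the reading identifies a cell containing $r$. For $q=2$ this uses $|r|<2B$. Let $\hat r$ be $-22$ for the lowest cell, $22$ for the highest, and the midpoint for the others. Then
\begin{equation}\label{rhat}
\hat r=\sat_{22}(r)\ \text{ if }|r|\ge22,\qquad|\hat r-r|\le\gamma\ \text{ otherwise.}
\end{equation}

Each block has $\ell$ gaps. A \emph{pattern} is a sequence $\bar y_0=0,\bar y_1,\dots,\bar y_\ell$ with increments $\pm B$. Patterns approximate every total stretch between $-\ell B$ and $\ell B$, and yet they put every gap where the quantizer is informative. The next lemma locks a block onto a pattern.

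\begin{lemma}\label{le:lock}
Label the agents of a block $0,\dots,\ell$. Put $y_i=x_i-x_0-\bar y_i$ and $r_i=y_i-y_{i-1}$. If $\max_i|y_i|\le9T$ at some time, then after $T$ periods of the law
\[
u_0=0,\qquad u_i=\sat_{11}(u_{i-1}-\hat r_i),\quad i=1,\dots,\ell,
\]
we have $\max_i|y_i|\le T$.
\end{lemma}

\begin{proof}
Let $Y=\max_i(|y_i|-i\gamma)$. While $Y\le9T$ we have $|r_i|\le20T<2B$, so (\ref{rhat}) applies with the targets $\bar y_i-\bar y_{i-1}$. Since $|u_{i-1}|\le11$, it gives $u_i=\sat_{11}(u_{i-1}-r_i+\xi_i)$ for some $|\xi_i|\le\gamma$. Hence
\[
y_i+u_i\le\max\{y_i-11,\ y_{i-1}+u_{i-1}+\gamma\},
\]
and the symmetric lower bound holds as well. Induction on $i$ yields
\[
|y_i+u_i|\le i\gamma+\max\{0,Y-11\}.
\]
The next value of $y_i$ is $y_i+u_i+w_i-w_0$. So $Y(t+1)\le\max\{2,Y(t)-9\}$. After $T$ periods $Y\le2$, and $|y_i|\le\ell\gamma+2\le T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:q}]
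The lower bound follows from Proposition \ref{pr:q} and $\lceil16U\rceil\le U^2$. We construct a scheme for the upper bound.

\emph{Stored data.} Block $j$ consists of the agents $(j-1)\ell+i$, $0\le i\le\ell$. Its relative drifts
\[
D_{j,i}=W_{(j-1)\ell+i}-W_{(j-1)\ell}
\]
change by at most $2$ per period. The scheme works in rounds of $5T$ periods. At the start of a round it holds numbers $V_0,\dots,V_N$ and estimates $\hat D_{j,i}$, with $\hat D_{j,0}=0$. Initially all are zero. Put $\hat Z_j=V_j-V_{j-1}+\hat D_{j,\ell}$. We maintain three properties at the start of each round.
\begin{itemize}
\item[(a)] Each $v_{(j-1)\ell+i}$ equals its \emph{home value} $V_{j-1}+(i/\ell)\hat Z_j-\hat D_{j,i}$. For the anchor $j\ell$, both adjacent blocks give the value $V_j$.
\item[(b)] $\hat D_{j,i}$ was within $T$ of $D_{j,i}$ when block $j$ finished its lock in the previous round (at time $0$, for the first round).
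\item[(c)] $|\hat Z_j|\le\ell B$.
\end{itemize}
By (c), $f=(B-\hat Z_j/\ell)/(2B)$ lies in $[0,1]$. Hence $\bar y_{j,i}=iB-2B\lfloor if+1/2\rfloor$ is a pattern, and the offsets $o_{j,i}=\bar y_{j,i}-(i/\ell)\hat Z_j$ satisfy $|o_{j,i}|\le B$.

\emph{A round.} There are five phases of $T$ periods. To \emph{move} an agent to a value means to bring its $v$ to that value with a constant input. Agents not mentioned receive the input $0$.
\begin{enumerate}
\item Move the agents of the even blocks to their home values plus $o_{j,i}$.
\item Lock the even blocks onto their patterns by Lemma \ref{le:lock}.
\item Move the agents of the odd blocks to their home values plus $o_{j,i}$, and all other agents to their home values.
\item Lock the odd blocks onto their patterns.
\item Move all agents to the home values given by the new data defined below.
\end{enumerate}
Blocks of the same parity are disjoint, so these instructions are consistent. Phase 5 restores (a).

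\emph{New estimates.} When block $j$ starts its lock, the variables of Lemma \ref{le:lock} are $y_i=D_{j,i}-\hat D_{j,i}$. The estimates are then at most $4T$ periods old, so $|y_i|\le9T$ and the lemma applies. At the end of the lock, the known number
\[
\bar y_{j,i}-\big(v_{(j-1)\ell+i}-v_{(j-1)\ell}\big)=D_{j,i}-y_i
\]
is within $T$ of $D_{j,i}$. We take it as the estimate for the next round, which restores (b).

Three further bounds follow from (b). During a round, the old estimates are at most $8T$ periods old, so their error is at most $17T$. During phase 5, the new ones have error at most $7T$. The old and new estimates differ by at most $T+10T+T=12T$.

\emph{New anchor values.} In each round we update $V$ by $\sigma$ steps of the rule of Lemma \ref{le:anchor}, carried out in the memory of the guidance system. Number these steps $s=0,1,\dots$ consecutively across rounds, interpolate $W$ linearly between sampling instants, and set
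\[
X_j(s)=V_j(s)+W_{j\ell}(5Ts/\sigma),\qquad V_j(s+1)=V_j(s)\pm5T .
\]
The estimate of $Z_j(s)$ is $V_j(s)-V_{j-1}(s)+\hat D_{j,\ell}$, with $\hat D$ as at the start of the round. Lemma \ref{le:anchor} applies with $\mu=5T$, $\nu=5T/\sigma\le T/2$, $a=17T$ and $b=0$, so that $\kappa_k=59Tk$. Since $N\le\sigma^k$, it gives $|Z_j|\le(59k+122)T$. The new data therefore satisfy
\[
|\hat Z_j|\le(59k+129)T\le11T\ell=\ell B,
\]
which restores (c).

\emph{Input bound.} In phases 1, 2 and 4 the inputs are at most $11$ in modulus. Throughout phases 1--4, each $v_i$ is within $B+11T=22T$ of its home value. The inputs in phase 3 are at most $22+11=33$. A home value equals
\[
(1-i/\ell)V_{j-1}+(i/\ell)V_j+(i/\ell)\hat D_{j,\ell}-\hat D_{j,i},
\]
so it changes by at most $5T\sigma+24T$ from one round to the next. The inputs in phase 5 are thus at most $U/2+46\le U$.

\emph{Spacing errors.} In phases 1--4, a spacing error in block $j$ is the sum of $\hat Z_j/\ell$, a difference of two estimation errors, and a difference of two deviations from home. Its modulus is at most $11T+34T+44T=89T$. In phase 5 it is a convex combination of two such expressions, one with the old data and one with the new, so the same bound holds. Finally $\sigma\ge U^{1/3}$, whence $k\le1+3\ln n/\ln U$ and
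\[
T\le3+\frac{88(6k+12)}q=O\Big(1+\frac{\ln n}{q\ln U}\Big)
\]
with an absolute constant.
\end{proof}

\subsection{Sweep based design}

With a single threshold per gap, a stretched block cannot keep all its gaps at their thresholds. It has to bring them there in turn, and the agents drift in the meantime. Doing so efficiently matches Proposition \ref{pr:sign}.

\begin{theorem}\label{th:sign}
For every $U>1$ there are $c,\alpha>0$ such that $E_{\rm sgn}(n)\ge c\,n^\alpha$ for all $n\ge1$. For every sufficiently large $U$ there are $C,\beta$ such that $E_{\rm sgn}(n)\le C\,n^\beta$ for all $n\ge1$. These four numbers depend only on $U$, and as $U\to\infty$ both $\alpha$ and $\beta$ can be taken of the form
\[
\frac{2}{U\ln U}\Big(1+O\Big(\frac{\ln\ln U}{\ln U}\Big)\Big).
\]
\end{theorem}

Dithering is a standard way to extract values from a binary sensor; see, for example, \cite{WZY}. Here the inner agents of a block oscillate in antiphase at nearly full speed, which measures the stretch of the block with a relative error close to $1/U$.

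\begin{lemma}\label{le:sweep}
Let $m\ge52$ be an integer with $\mu:=U/m\ge4m+6$. Consider agents $0,\dots,m+1$ with the readings $\sgn z_i$, where agents $0$ and $m+1$ have known inputs of modulus at most $\mu$. Put $Z=x_{m+1}-x_0$. The other agents can be steered with admissible inputs, and an estimate $\hat Z(t)$ can be computed at time $t$, so that
\[
|\hat Z(t)-Z(t)|\le a+b|Z(t)|,\qquad|z_i(t)|\le C(1+|Z(t)|)
\]
for all $t$ and $i$. Here $b=\dfrac{m+6}{(m-43)U}$, and $a$ and $C$ depend only on $U$ and $m$.
\end{lemma}

\begin{proof}
\emph{The law.} Put $y_i=x_i-x_0$ and $D_i=W_i-W_{i-1}$. Time is divided into sweeps $[t_k,t_{k+1}]$, with $t_0=0$. In sweep $k$ we hold numbers $\hat D_i^k$, which are zero for $k=0$, and we estimate $y_i$ by
\[
\hat y_i^k(t)=v_i(t)-v_0(t)+\sum_{l=1}^i\hat D_l^k .
\]
Let $\hat Z(t)=\hat y^k_{m+1}(t)$ for $t_k\le t<t_{k+1}$, and let $\zeta_k=\hat Z(t_k)$. The length of the sweep is
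\[
\tau_k=\lceil4U\rceil+\Big\lceil\frac{|\zeta_k|}{(m-42)U}\Big\rceil ,
\]
and we write $h_k=\mu\tau_k$. Agent $i\in\{1,\dots,m\}$ is given the goal and the constant input
\[
g_i^k=\Big(i-\frac12\Big)\frac{\zeta_k}m+(-1)^{i+k}\Big(\frac{|\zeta_k|}{2m}+8h_k\Big),\qquad u_i=\frac{g_i^k-\hat y_i^k(t_k)}{\tau_k}.
\]
We shall see that in each sweep $k\ge1$ every reading $i$ changes between two instants $s_i$ and $s_i+1$. For $k=0$ take $s_i=0$. In both cases $|z_i(s_i)|\le2(U+1)\le4U$. We set
\[
\hat D_i^{k+1}=v_{i-1}(s_i)-v_i(s_i)=D_i(s_i)-z_i(s_i).
\]
Since
\[
\sum_{l=1}^iD_l(s_l)=W_i(s_i)-W_0(s_1)+\sum_{l=1}^{i-1}\big(W_l(s_l)-W_l(s_{l+1})\big),
\]
we then have, for $i\le m+1$ and $t\ge t_{k+1}$,
\begin{equation}\label{est}
|\hat y_i^{k+1}(t)-y_i(t)|\le4U(m+1)+m\tau_k+2(t-t_k).
\end{equation}

\emph{The law is well defined.} We prove by induction that $|\hat y_i^k(t_k)-y_i(t_k)|\le h_k$ for all $i$, and that the inputs of sweep $k$ are admissible. For $k=0$ the estimates are exact and $|u_i|=8\mu\le U$ for the inner agents.

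Assume the two claims up to $k$. Adding the initial estimation error, the inputs of the end agents and the drifts gives
\begin{equation}\label{goal}
|y_i(t_{k+1})-g_i^k|\le3h_k\quad(1\le i\le m),\qquad|Z(t)-\zeta_k|\le4h_k\quad(t_k\le t\le t_{k+1}).
\end{equation}
With $g_0^k=0$ and $g_{m+1}^k=\zeta_k$, the goals satisfy
\[
(-1)^{i+k}(g_i^k-g_{i-1}^k)\ge8h_k,\qquad i=1,\dots,m+1 .
\]
By (\ref{goal}), $(-1)^{i+k}z_i(t_{k+1})\ge h_k>0$. If $k\ge1$, the same argument for sweep $k-1$ gives the opposite signs at $t_k$. So the instants $s_i$ exist and (\ref{est}) holds.

At $t=t_{k+1}$ the right side of (\ref{est}) is at most $(2m+3)\tau_k\le h_k/2$. Hence $|\zeta_{k+1}-\zeta_k|\le5h_k$. Using $m\ge52$ and $\tau_k\ge2m$, we get
\begin{equation}\label{tau}
|\tau_{k+1}-\tau_k|\le1+\frac{5\tau_k}{m(m-42)}\le\frac{\tau_k}m .
\end{equation}
In particular $h_k\le2h_{k+1}$, which proves the first claim for $k+1$. For the second,
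\begin{align*}
|g_i^{k+1}-\hat y_i^{k+1}(t_{k+1})|&\le|g_i^{k+1}-g_i^k|+4h_k\\
&\le\frac{|\zeta_{k+1}|}m+|\zeta_{k+1}-\zeta_k|+8h_{k+1}+12h_k\\
&\le(m-42)h_{k+1}+42h_{k+1}=U\tau_{k+1}.
\end{align*}
This completes the induction.

\emph{The bounds.} Let $t_k\le t<t_{k+1}$. For $k\ge1$, (\ref{est}) and (\ref{tau}) give
\[
|\hat Z(t)-Z(t)|\le4U(m+1)+(m+2)\tau_{k-1}+2\tau_k\le4U(m+1)+(m+6)\tau_k .
\]
For $k=0$ the error is at most $2\tau_0$, so the last bound still holds. By (\ref{goal}), $|\zeta_k|\le|Z(t)|+U\tau_k$. The definition of $\tau_k$ then yields
\begin{equation}\label{len}
(m-43)U\tau_k\le|Z(t)|+mU(4U+2),
\end{equation}
and the first assertion follows. For $1\le i\le m$,
\[
|y_i(t)|\le|g_i^k|+3h_k+2(U+1)\tau_k\le|\zeta_k|+11h_k+4U\tau_k\le mU\tau_k .
\]
Together with (\ref{len}), this gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sign}]
The lower bound is Proposition \ref{pr:sign}. For large $U$ choose $\eta=1/\ln U$. Then
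\[
\ln G=\frac2U\Big(1+O\Big(\frac1{\ln U}\Big)\Big),\qquad\ln K=\ln U+O(\ln\ln U),
\]
so $\alpha$ has the stated form.

For the upper bound take $m=52+\lfloor\ln U\rfloor$, which satisfies the hypothesis of Lemma \ref{le:sweep} when $U$ is large. Use that lemma in blocks of $m+1$ gaps. Steer the anchors by Lemma \ref{le:anchor}, with $\mu=U/m$, $\nu=1$ and the resulting $a$ and $b$.

Put $\Lambda=(1+b)/(1-b)$. Then $\kappa_k\le C'\Lambda^k$, with $C'$ depending only on $U$. For $k=\lceil\log_\mu n\rceil$ we obtain
\[
|Z_j(t)|\le C'\Lambda\,n^\beta+2\kappa_1+8,\qquad\beta=\frac{\ln\Lambda}{\ln\mu}.
\]
By Lemma \ref{le:sweep}, the spacing errors obey the same bound up to a factor depending only on $U$. Finally, $b=U^{-1}(1+O(1/\ln U))$ and $\ln\mu=\ln U+O(\ln\ln U)$, so $\beta$ has the stated form.
\end{proof}

We record three consequences.
\begin{itemize}
\item \emph{Number of bits.} Fix $U\ge100$ and a tolerance of at least $2C$, with $C$ as in Theorem \ref{th:q}. The least number of levels that meets this tolerance is of order $\ln n$. Thus $\log_2\ln n+O(1)$ bits per reading are necessary and sufficient.

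\item \emph{The bits used in \cite{DLC}.} If every spacing error stays below the desired distance in modulus, the agents keep their order. The bit giving the side of a neighbor is then constant, and the other bit is a sign reading. In the model (\ref{sys}), the length that any scheme can hold within such a tolerance from these bits is therefore at most polynomial in the tolerance. For $U\ge100$, the window bit makes it exponential.

\item \emph{Other graphs.} The bound of Proposition \ref{pr:sign} also holds for the largest edge error on any finite connected graph of diameter $n$, with the readings $\sgn(x_i-x_j)$ on all edges. Lemma \ref{le:scale} preserves the signs of all differences, so the induction can be run along a diametral path. Only its first step changes. Let $l_i$ be the graph distance from one end of the path. Drifts of modulus at most $1/2$ can keep $x_i(t)\in l_i/3+\mathbb Z$ for $t\ge1$. Adding $\epsilon(t)l_i$, where $\epsilon$ rises from $0$ to $1/4$ in steps of at most $1/(2n)$, changes no reading and leaves the drift admissible. One of these two executions satisfies (\ref{rise}) for $j=0$.
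\end{itemize}

\section{Concluding remarks}\label{se:con}

For sampled kinematic agents with $U\ge100$, we have found the optimal spacing error up to absolute constants, for every length and every number of quantization levels. We have also shown that the sign quantizer obeys a power law instead, and identified its exponent to leading order for large $U$. These are scaling laws. The constants have not been optimized, and for large $U$ the separation between the two kinds of bit appears only in very long formations.

The schemes start from the desired shape, so acquiring it from an arbitrary initial state is a separate problem. The lower bounds concern readings of the current gap, and do not cover sensors that store a precise measurement and transmit it over several periods. It remains open whether the order in Theorem \ref{th:q} persists for every fixed $U>1$, and what the exact exponent of the sign quantizer is for a given $U$.

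\end{document}
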